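# State Evolution for Arbitrary Convolutions: Optimal and Auto-Tuned Plug-and-Play Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play (PnP) deconvolution treats the input of its denoiser as the image plus Gaussian noise, and AdaptivePnP selects its parameters from a related virtual model of the residual. Exact statements of this kind, called state evolution, are known for random or strongly delocalized matrices, but not for blur. We prove state evolution for arbitrary deterministic convolutions, with spatially dependent images and convolutional denoisers. Along a subsequence, every sequence of convolutions has a limit that we call its echo profile. When the signal-to-noise ratio is finite, this profile determines a corrected PnP iteration whose denoiser input is asymptotically a filtered image plus independent Gaussian noise. Its residual obeys the virtual model with a frequency-dependent step size. For large defocus blur, this gives consistent estimates of the noise level and the reconstruction error from one measurement. We then determine the smallest error attainable by any PnP scheme with a given number of iterations, and show that the corrected iteration attains it. For strongly log-concave Markov random fields, this error converges to the Bayes risk.

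## I. Introduction

PnP methods combine an explicit forward operator $A$ with an image denoiser [1]. Duba-Sullivan, Reid, Bouman, and Buzzard [2] recently proposed AdaptivePnP, which tunes the step size $\gamma$ and noise level $\sigma$ by fitting the covariance $\gamma^2AA^{\mathsf T}+\sigma^2I$ to the residual. This covariance comes from a *virtual model*, which is not claimed to describe the actual iterates. Their experiments raise three questions. Can the virtual model be made true for a convolution? Does the residual then determine the parameters? How well can any choice of parameters and denoisers perform?

For random operators, such questions are answered by the state evolution of approximate message passing (AMP) [3]–[5]. Non-separable denoisers are covered for rotationally invariant matrices [6] and matrices with independent entries [7]. Other results treat semirandom matrices [8] and random convolutions with many channels [9]. The closest deterministic result, due to Gorini et al. [10], treats delocalized matrices such as the Walsh–Hadamard matrix with entrywise polynomial nonlinearities. However, a blur operator has no randomness, need not be delocalized, and shares its eigenvectors with the image covariance. The failure of AMP on convolutions is among the motivations given in [2].

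Two other lines of work supply ideas that we use. Colored effective noise and band-dependent corrections were proposed for randomly sampled Fourier data, with empirical support, in [11], [12]. Optimality of AMP among iterative algorithms was proved for random matrices by orthogonalizing their iterates [13], [14]. Neither line covers deterministic blur.

In this paper, we develop the theory without any randomness or incoherence assumption on the kernel. Each filter built from $A$ splits into a part carried by a few large taps, its echoes, and a part whose taps are all small. We keep the first part exactly and prove that the second generates Gaussian noise, even when it is reused between nonlinear steps.

Our contributions are:

- State evolution for arbitrary convolutional forward models (Theorem A.7);
- A proof of the virtual model for the corrected iteration, with consistent parameter and error estimates (Theorem A.7 and Corollary A.8);
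- The optimal error of PnP deconvolution at every iteration count (Theorem A.9), and the exact Bayes risk for strongly log-concave Markov fields (Corollary A.10); and
- Explicit formulas for defocus blur and contrast transfer functions (Lemma A.11).

## II. Corrected PnP Framework

### A. Echo Profile of a Convolution

Images live on $(\mathbb Z/n\mathbb Z)^d$, which has $M=n^d$ pixels, and all limits are as $n\to\infty$. We observe

$$y=Ax+\sigma w, \tag{1}$$

where $A=A_n$ is a deterministic real circular convolution, $w$ is standard white Gaussian noise, and $\sigma>0$ is fixed. Let $\lambda_n(\theta)$ be the eigenvalue of $AA^{\mathsf T}$ at DFT frequency $\theta$. After multiplying $y$ by an orthogonal circulant matrix, we may assume $A=(AA^{\mathsf T})^{1/2}$.

A *lag* is a sequence $a=(a_n)$ of sites, with sequences identified when they agree for large $n$. It acts by $(\tau^af)(i)=f(i+a_n)$. Let $\mathcal L\supseteq\mathbb Z^d$ be a countable group of lags, and let $\Omega$ be its dual group, with Haar probability measure $d\omega$. Let $d\mu=\nu_\omega(d\lambda)\,d\omega$ be a probability measure on $\Omega\times[0,\infty]$. We call $(\mathcal L,\nu)$ an *echo profile* if every $h\in C[0,\infty]$ satisfies:

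- **(P1)** $M^{-1}\operatorname{Tr}(\tau^ah(AA^{\mathsf T}))\to\int\omega(a)h(\lambda)\,d\mu$ for every $a\in\mathcal L$.
- **(P2)** For every $\varepsilon>0$ there is a finite $F\subset\mathcal L$ such that, for large $n$, the kernel of $h(AA^{\mathsf T})$ has magnitude at most $\varepsilon$ outside $\{a_n:a\in F\}$.

Lemma A.1 shows that **every** sequence of convolutions has a profile along a subsequence. When $\mathcal L=\mathbb Z^d$, we call the sequence *echo-free*. In that case $\omega$ is an ordinary frequency, and $\nu_\omega$ is the distribution of the rapidly oscillating values of $\lambda_n$ near $\omega$.

We fix a profile and write $\bar h(\omega)$ and $\operatorname{Var}_\omega(h)$ for the mean and variance of $h(\omega,\lambda)$ under $\nu_\omega$. Our only assumption on $A$ is finite signal-to-noise ratio: $\bar\lambda(\omega)<\infty$ almost everywhere. This holds whenever the operator norms of $A_n$ are bounded.

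An *elementary filter* is a finite sum $\sum_j\tau^{a_j}h_j(AA^{\mathsf T})$ with real $h_j\in C[0,\infty]$. Its *symbol* is $\sum_j\omega(a_j)h_j(\lambda)$. A *filter* with symbol $h\in L^\infty(\mu)$ is a sequence $H$ of real circulant matrices, bounded in operator norm, such that for every $\varepsilon>0$ some elementary filter $H'$ satisfies

$$\|h-h'\|_{L^2(\mu)}\le\varepsilon,\qquad \limsup_n M^{-1/2}\|H-H'\|_{\rm F}\le\varepsilon. \tag{2}$$

We often denote a filter by its symbol. A filter is:

- *local* if it is a finite linear combination of shifts;
- *slow* if its symbol depends only on $\omega$;
- *centered* if $\bar h=0$.

A *data filter* is a filter multiplied by $(I+AA^{\mathsf T})^{-1/2}$. If $\phi$ is a data filter, then both $\phi$ and $\phi\sqrt\lambda$ are filters.

### B. Images and Denoisers

For images, let $\langle f,f'\rangle=M^{-1}\sum_if(i)f'(i)$ and $|f|^2=\langle f,f\rangle$. For sequences of random images, let $\|f\|^2=\limsup_n\mathbb E|f|^2$. For stationary fields on $\mathcal L$, written in capitals, let $\|F\|^2=\mathbb EF(0)^2$.

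A *local map* applies one fixed function to the values at finitely many lags from each site. A stride-one convolutional network with Lipschitz activations is a local Lipschitz map.

Let $\xi$ be a *seed*, consisting of countably many independent standard Gaussian variables at each site. A sequence $b$ is a *source field* with limit $B$ if, for every $\varepsilon>0$, a single local polynomial $P$ satisfies both $\|b-P(\xi)\|\le\varepsilon$ on the torus and $\|B-P(\xi)\|\le\varepsilon$ on $\mathcal L$.

We assume that $x$ is a source field, independent of $w$, whose limit $X$ has mean zero. This includes every centered, finite-variance, shift-equivariant function of an i.i.d. field on $\mathbb Z^d$, restricted to a box. The image, the noise, and any algorithmic randomness use separate seed coordinates.

Fields *converge empirically* if the spatial average of every continuous local function of at most quadratic growth converges in probability to its expectation under the limit.

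### C. Corrected Iteration

We let the ratio $\rho=\gamma/\sigma$ of [2] depend on frequency. Choose positive even trigonometric polynomials $\rho_t$ on $\Omega$, local $C^1$ Lipschitz denoisers $D_t$, and local filters $L_t$. Set

$$\phi_t=\frac{\rho_t^2\sqrt\lambda}{1+\rho_t^2\lambda},\qquad \beta_t=\phi_t\sqrt\lambda. \tag{3}$$

Then $v\mapsto v+\phi_t(y-Av)$ is the usual data-fitting proximal map. Algorithm 1 corrects this map and the denoiser in the manner of [4], [5], using filters in place of scalars.

> **Algorithm 1: Corrected PnP**
>
> Set $v_1=0$. For $t=1,\dots,T$:
>
> 1. $z_t\gets y-Av_t$
> 2. $r_t\gets\bar\beta_tv_t+\phi_tz_t$ (data fitting)
> 3. $\hat x_t\gets D_t(r_t)$ (denoising)
> 4. $J_t\gets\sum_a\langle\partial_aD_t(r_t),1\rangle\,\tau^a$
> 5. $v_{t+1}\gets L_t\big(\hat x_t-J_tr_t-\langle\hat x_t,1\rangle\big)$
>
> Return $\hat x_T$.

Here $\partial_aD_t$ is the derivative of an output pixel with respect to the input at lag $a$.

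## III. State Evolution and Optimality

This section describes the results. Formal statements and proofs follow in the Appendix.

### A. State Evolution

Starting from $V_1=0$, let $\Gamma_t$ be the spectral density of $V_t-X$, and define

$$\begin{aligned}s_t&=\Gamma_t\operatorname{Var}_\omega(\beta_t)+\sigma^2\overline{\phi_t^2},\\ R_t&=\bar\beta_tX+N_t,\\ V_{t+1}&=L_t\big(D_t(R_t)-J_tR_t-\mathbb ED_t(R_t)\big).\end{aligned} \tag{4}$$

Here $N_t$ is a centered Gaussian field with spectrum $s_t$, independent of $X$, and $J_t$ has coefficients $\mathbb E\,\partial_aD_t(R_t)$. Theorem A.7 shows that $(x,r_t)$ converges empirically to $(X,R_t)$. Thus (4) predicts the reconstruction error at every iteration.

### B. Virtual Model and Parameter Estimation

Theorem A.7 also shows that every filter $h$ satisfies

$$\mathcal Z_t(h):=\big\langle h\,(I+AA^{\mathsf T})^{-1}z_t,z_t\big\rangle\longrightarrow\int h\,\frac{\lambda\Gamma_t(\omega)+\sigma^2}{1+\lambda}\,d\mu \tag{5}$$

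in probability. These quadratic statistics are those of the virtual model, with $\gamma^2$ replaced by $\Gamma_t(\omega)$. The replacement is necessary, since $\Gamma_1$ is already the spectrum of the image.

The two components can be separated using the variation of $\lambda$ at fixed $\omega$. Let $\alpha=\lambda/(1+\lambda)$ and $\Delta=\operatorname{Var}_\omega(\alpha)$, and set

$$h_\sigma=\Delta-\bar\alpha(\alpha-\bar\alpha),\qquad h_\Gamma=\Delta+(1-\bar\alpha)(\alpha-\bar\alpha). \tag{6}$$

Corollary A.8 shows that $\mathcal Z_t(h_\sigma)/\int\Delta$ is consistent for $\sigma^2$ whenever $\int\Delta>0$. This is a local form of the condition in [2] that the eigenvalues are not all equal.

If $\bar\beta_t$ is also bounded below, the reconstruction error is consistently estimable. Minimizing that estimate over a finite parameter grid therefore matches ground-truth grid search asymptotically, without knowledge of $\sigma$ or the prior.

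### C. Optimal PnP Deconvolution

A *$T$-round scheme* maintains a finite list of images, initially local Lipschitz functions of auxiliary white noises $\zeta$. Each round has two steps:

1. Append finitely many images $\phi y+\sum_lH_lf_l$, where $\phi$ is a data filter, the $H_l$ are filters, and the $f_l$ belong to the list.
2. Append finitely many local Lipschitz functions of the list.

The output is any image in the final list. With local Lipschitz networks, this class includes PnP-PGM, PnP-ADMM, annealed schedules, unrolled networks, and their stochastic variants.

For $\Gamma\ge0$, define at each $\omega$

$$Q(\Gamma)=\frac{\overline{\lambda/(\lambda\Gamma+\sigma^2)}}{\overline{\sigma^2/(\lambda\Gamma+\sigma^2)}}. \tag{7}$$

For a finite even function $q\ge0$ on $\Omega$, consider the denoising problem

$$R_q=\frac q{1+q}X+\frac{\sqrt q}{1+q}W', \tag{8}$$

where $W'$ is independent white Gaussian noise. This amounts to observing $X$ in noise of spectrum $1/q$. Let $m_q$ be the spectrum of $X-\mathbb E[X\mid R_q]$. Starting from the spectrum $\Gamma_1^\star=S_X$ of $X$, set

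$$q_t=Q(\Gamma_t^\star),\qquad \Gamma_{t+1}^\star=\frac{m_{q_t}}{1-q_tm_{q_t}},\qquad \mathcal E_t=\int m_{q_t}\,d\omega. \tag{9}$$

Our main result, Theorem A.9, states that **$\mathcal E_T$ is the optimal asymptotic mean squared error over all $T$-round schemes, and Algorithm 1 comes arbitrarily close to it**. It does so with $\rho_t$ approximating $\sqrt{\Gamma_t^\star}/\sigma$, which is the rule $\rho=\gamma/\sigma$ applied frequency by frequency. The lower bound holds in probability, so it also covers parameters selected from a finite grid using the data or the ground truth.

### D. Profiles of Physical Blur Kernels

Let $d=2$ and $\ell=\ell_n\to\infty$, with $\ell\le n$. Defocus of radius $\ell$ has transfer function $2\mathsf J_1(\ell|\theta|)/(\ell|\theta|)$, where $\mathsf J_1$ is the Bessel function. Multiply it by $\ell^{3/2}$, so that the physical noise level is $\sigma\ell^{-3/2}$. Lemma A.11 shows that the resulting sequence is echo-free, with

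$$\nu_\omega=\text{law of }\ \frac{8}{\pi|\omega|^3}\cos^2\Theta,\qquad \Theta\text{ uniform on }[0,2\pi]. \tag{10}$$

The contrast transfer function $b(\theta)\sin(\ell|\theta|^2+c)$ of electron microscopy is also echo-free when the envelope $b$ is positive, even, and continuous. Its $\nu_\omega$ is the law of $b(\omega)^2\sin^2\Theta$. In both examples $\int\Delta>0$ and $\inf\bar\beta_t>0$, so all the results above apply.

Straight motion blur of integer length $\ell=o(n)$ behaves differently. Its rescaled spectrum $\sin^2(\ell\theta_1/2)/\sin^2(\theta_1/2)$ is a function of the characters at lags $(1,0)$ and $(\ell,0)$. The second lag is an echo, and the measures $\nu_\omega$ are point masses.

## IV. Conclusion

We showed that state evolution for deconvolution requires no randomness in the kernel. After correction, the virtual model describes the residual, and the recursion (9) gives the best error available to PnP schemes.

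The results are asymptotic, with the denoisers and iteration count fixed, and we give no convergence rate or experiments. The optimal denoisers must handle colored noise and, when echoes are present, use the echo lags. If every $\nu_\omega$ is a point mass, as for a kernel of fixed size, then (9) only restates deconvolution as colored denoising, and (6) does not identify $\sigma$. The reduction is substantive when the spectrum has oscillations not explained by echoes, as in (10).

## Appendix: Derivations for State Evolution and Optimality

Cross-spectra are defined by $\operatorname{Cov}(F(a),F'(0))=\int\omega(a)S_{FF'}\,d\omega$. All limit fields below are $L^2$ limits of local functions of white noise, so these densities exist. Convergence of fields in $L^2$ implies convergence of their spectra in $L^1$. For complex numbers $z_i$, we write $S[\sum_iz_iF_i]=\sum_{i,j}z_iz_j^*S_{F_iF_j}$. Two fields are *uncorrelated* if they are uncorrelated at all lags. The largest magnitude of an entry of a matrix $K$ is $\|K\|_{\max}$.

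The first lemma is a compactness argument in the spirit of limits of functions on groups [15].

**Lemma A.1 (Existence of an Echo Profile).** *Every sequence of real circular convolutions has a subsequence with an echo profile.*

*Proof.* Let $(h_j)$ be dense in $C[0,\infty]$. Let $a_n^{jk}$ be the position of the $k$th largest tap of $h_j(AA^{\mathsf T})$ in magnitude, or $0$ if $k>M$. By Parseval's identity, the taps outside the first $k$ positions are at most $\sup|h_j|/\sqrt k$.

Let $\mathcal L_0$ be the countable group of sequences generated by the $a^{jk}$ and $\mathbb Z^d$. Each frequency $\theta$ defines the character $a\mapsto e^{i\theta\cdot a_n}$ of $\mathcal L_0$. Pass to a subsequence along which every element of $\mathcal L_0$ is eventually zero or eventually nonzero. By compactness, we may also assume that the joint empirical law of this character and $\lambda_n(\theta)$ converges to some $\mu$.

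The first marginal of $\mu$ has Fourier coefficient one at the eventually zero elements and zero elsewhere. It is therefore Haar measure on the dual of the quotient $\mathcal L$ of $\mathcal L_0$ by those elements. Disintegrating $\mu$ gives (P1). The tap bound and density of $(h_j)$ give (P2). ∎

Call a sequence of random images *tame* if it can be approximated arbitrarily well in $\|\cdot\|$ by centered sequences, each with covariance matrices bounded in operator norm. Source fields with centered limits are tame.

**Lemma A.2 (Filter Calculus).**

*(i) Filters form an algebra, symbols multiply, transposition conjugates symbols, and $M^{-1}\operatorname{Tr}H\to\int h\,d\mu$. Every bounded $h$ with $h(\omega^{-1},\lambda)=h(\omega,\lambda)^*$ is a symbol.*

*(ii) If $K$ is centered, then $\|K\|_{\max}\to0$.*

*(iii) A slow filter $c$ is approximated, in the sense of (2), by local filters $L$ whose operator norms are at most $\|c\|_\infty$ for large $n$. For tame $f$, we have $\|(c-L)f\|\to0$ along these approximations.*

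*Proof.* For elementary filters, the first sentence of (i) follows from (P1). It extends by (2). Elementary symbols are $L^2$-dense among symbols with the stated symmetry. To realize $h$, take elementary approximations, clip their Fourier multipliers at modulus $\|h\|_\infty$, and improve the approximation sufficiently slowly with $n$.

For elementary $H'$, (P1) and (P2) give $\limsup\|H'\|_{\max}\le\|\overline{h'}\|_{L^2}$. Every circulant matrix satisfies $\|H\|_{\max}\le M^{-1/2}\|H\|_{\rm F}$. Together with (2), these prove (ii).

For (iii), use Bochner–Fejér means of $c$. They are trigonometric polynomials bounded by $\|c\|_\infty$ and converge in $L^2$. The lags of one such polynomial generate a finitely presented subgroup of $\mathcal L$. For large $n$, every DFT frequency therefore defines a character of that subgroup, which extends to $\mathcal L$. This gives the operator norm bound, and (i) gives (2). Finally, approximating $f$ within $\delta$ gives $\|(c-L)f\|\le C\delta+C_\delta\|c-L\|_{L^2}$. ∎

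In particular, slow filters preserve centered source fields.

We next bound cumulants. For a shift-invariant tensor $\mathsf T(i_1,\dots,i_r)$ on the torus, let $\|\mathsf T\|_*$ be the largest modulus of the unnormalized DFT of $\mathsf T(0,\cdot)$. This does not depend on which index is fixed. For a circulant matrix, it is the operator norm.

A *network* is a finite family of such tensors whose indices are drawn from a common vertex set. It is connected if the corresponding hypergraph is connected. A jointly stationary family of fields on the torus is *regular* if each of its joint cumulant tensors, including the means, has $\|\cdot\|_*$ bounded uniformly in $n$. The next lemma is a Fourier analogue of the graph bound of [16].

**Lemma A.3 (Networks and Regular Fields).** *Multiply the tensors of a connected network and sum over any proper subset of its vertices. The resulting tensor $\mathsf T$ has $\|\mathsf T\|_*$ at most the product of the individual norms, and $\sum|\mathsf T|^2\le M\|\mathsf T\|_*^2$.*

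*Moreover, the seed is regular, and regularity is preserved by filters, pointwise products, and linear combinations with bounded coefficients.*

*Proof.* Joining two tensors at one index multiplies their DFTs. Identifying two indices averages the DFT over one frequency. Summing over an index sets its frequency to zero. A connected network is built by these operations, which proves the norm bound. The second bound is Parseval's identity.

Only the closure under products needs further comment. By the Leonov–Shiryaev formula [17], a joint cumulant of products is a sum of products of cumulants, over those partitions of the factors that connect all the products. Each term is a connected network. ∎

**Lemma A.4 (Alternating Products).** *Let $f_1,\dots,f_m$ be centered members of a regular family. Let $H,K_1,\dots,K_{m-1}$ be circulant matrices with bounded operator norms. Then*

$$\Big|M^{-1}\mathbb E\operatorname{Tr}\big(H\operatorname{diag}(f_1)K_1\cdots K_{m-1}\operatorname{diag}(f_m)\big)\Big|\le C\max_j\|K_j\|_{\max}. \tag{11}$$

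*For $m=1$, the left side is zero.*

*Proof.* Expand the expectation into cumulants. Each term is a network on $\{1,\dots,m\}$. It has cycle edges $e_j=(j,j+1)$ carrying $K_j$, an edge $e_m=(m,1)$ carrying $H$, and one tensor for each block of a partition. Since the fields are centered, no block is a singleton.

Call an interval *closed* if it is a union of blocks. Choose an inclusion-minimal closed interval $I=[s,t]$. Then $s<t$.

We claim that deleting $e_s$ and any one other tensor leaves $s$ connected to $s+1$. Otherwise, the other tensor must be a cycle edge $e_l$. Moreover, the interval $[s+1,l]$ if $l>s$, or $[l+1,s]$ if $l<s$, must be closed. Its intersection with $I$ is a nonempty closed interval strictly inside $I$, a contradiction.

By Menger's theorem, the network without $e_s$ contains two paths from $s$ to $s+1$ that share no tensor. Assign the remaining tensors other than $e_s$, one at a time, to a family that they touch. This partitions those tensors into two connected families, both containing the vertices $s$ and $s+1$.

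Sum each family over its unshared vertices to obtain $\mathsf T_1$ and $\mathsf T_2$. By the Cauchy–Schwarz inequality and Lemma A.3, the term is at most

$$M^{-1}\|K_s\|_{\max}\sum|\mathsf T_1\mathsf T_2|\le\|K_s\|_{\max}\|\mathsf T_1\|_*\|\mathsf T_2\|_*\le C\|K_s\|_{\max}.\qquad∎$$

Now consider finitely many fields $g_j=K_ju_j$, where each $K_j$ is a centered filter. Given limits $U_j$ of the inputs, the proposed limits $G_j$ are centered, jointly Gaussian, stationary, and independent of the seed, with

$$S_{G_jG_l}=\overline{k_jk_l^*}\,S_{U_jU_l}. \tag{12}$$

This matrix is positive semidefinite by the Schur product theorem. We will also prove that every filter $H$ satisfies

$$\langle Hu_j,u_l\rangle\to\int\bar h\,S_{U_jU_l}\,d\omega\quad\text{in probability}. \tag{13}$$

For a local polynomial $P$ in $(\xi,g)$, define

$$P^\perp=P-\mathbb EP-\sum_{j,a}\mathbb E\Big[\frac{\partial P}{\partial g_j(a)}\Big]\tau^ag_j. \tag{14}$$

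On the torus, these expectations are taken at finite $n$.

**Lemma A.5 (Polynomial Iterations).** *Let $u_j=P_j^\perp$, where $P_j$ is a local polynomial in $(\xi,g_1,\dots,g_{j-1})$. Define $U_j=P_j^\perp(\xi,G)$ and $G_j$ recursively by (12). Then $(\xi,g)$ converges to $(\xi,G)$ empirically and in all local moments, and (13) holds.*

*Proof.* All the fields are regular by Lemma A.3. We first show that, for local polynomials $P,P'$ and any centered filter $K$,

$$\mathbb E\langle KP^\perp,P'^\perp\rangle\to0. \tag{15}$$

We use the Gaussian covariance identity [18],

$$\operatorname{Cov}(F(\xi),F'(\xi))=\int_0^1\mathbb E\big[\nabla F(\xi)\cdot\nabla F'(\xi^\eta)\big]\,d\eta,$$

where $\xi^\eta=\eta\xi+\sqrt{1-\eta^2}\,\xi'$ and $\xi'$ is an independent seed. The fields generated by $\xi$ and $\xi^\eta$ are regular uniformly in $\eta$.

Call a matrix *banded* if it is a finite sum $\sum_a\operatorname{diag}(f_a)\tau^a$ with the $f_a$ in this regular family. Call it *centered* if the $f_a$ are centered. By (14), the partial Jacobian of $P^\perp$ with respect to each $g_j$ is banded and centered. The same holds for each $u_j$. The chain rule therefore expresses the left side of (15) as the integral of a finite sum of terms

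$$M^{-1}\mathbb E\operatorname{Tr}\big(K\,B_1K_1\cdots B_pK_p\;B\;K'_{p'}B'_{p'}\cdots K'_1B'_1\big). \tag{16}$$

Here all filters are centered, and the $B_i,B_i'$ are banded and centered. The middle matrix $B$ is banded, and is the product of two partial Jacobians with respect to the seed.

We show that (16) tends to zero for every banded $B$, by induction on $\min(p,p')$. The contribution of $B-\mathbb EB$ vanishes by Lemmas A.2(ii) and A.4, after absorbing shifts into adjacent filters. Since $\mathbb EB$ is a bounded combination of shifts, it remains to take $B=\tau^a$.

- If $p=p'=0$, the expression is an entry of $K$, which tends to zero.
- If exactly one of $p,p'$ is zero, apply Lemma A.4 with $H=K_p\tau^aK$ or $H=K\tau^aK'_{p'}$.
- Otherwise, Lemma A.2 gives $K_p\tau^aK'_{p'}=L+K''$. Here $L$ is local, $\limsup\|K''\|_{\max}\le\varepsilon$, and the operator norm of $K''$ is bounded independently of $\varepsilon$. By Lemma A.4, the $K''$ term is $O(\varepsilon)$ in the limit. The $L$ term has the form (16) with lengths $p-1,p'-1$ and middle matrix $B_pLB'_{p'}$, so it vanishes by induction.

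The estimates are uniform in $\eta$, which proves (15).

We now proceed by induction on $j$. Suppose the local moments of $(\xi,g_1,\dots,g_{j-1})$ converge. Split a filter $H$ into its centered and slow parts. By (15) and Lemma A.2(iii), the limit (13) holds in expectation for indices up to $j$. Hence the covariances of $g_1,\dots,g_j$ converge to those in (12).

For $l\le j$ and any local polynomial $P'$ in $(\xi,g_1,\dots,g_j)$, (15) also gives

$$\mathbb E[g_l(a)P'(0)]=\sum_{i,b}\mathbb E\Big[\frac{\partial P'}{\partial g_i(b)}\Big]\mathbb E[g_l(a)g_i(b)]+o(1).$$

This is the moment recursion for Gaussian fields independent of $\xi$. Induction on the degree in $g$ gives convergence of all local moments.

Finally, the spatial average of a regular field has variance $O(1/M)$. Thus the empirical moments and the quantities in (13) converge in probability. Gaussian laws are determined by their moments, so empirical convergence follows. ∎

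**Theorem A.6 (Gaussian Limit for Centered Filters).** *Let $b$ be a finite list of source fields. Let $u_j=f_j(b,g_1,\dots,g_{j-1})$ with $f_j$ local and Lipschitz. Define $U_j=f_j(B,G_1,\dots,G_{j-1})$ and $G_j$ recursively by (12). Assume that each $U_j$ is centered and uncorrelated with $G_1,\dots,G_{j-1}$. Then $(b,g)$ converges empirically to $(B,G)$, each $u_j$ is tame, and (13) holds.*

*Proof.* We prove the conclusions by induction, together with the following claim. For every $\delta>0$, there is a polynomial iteration $(u'_l,g'_l)$ as in Lemma A.5, with the same filters, such that $\|u_l-u'_l\|\le\delta$ for all $l$.

Assume this for indices below $j$. Choose a local polynomial $P$ with $\|U_j-P(\xi,G)\|\le\varepsilon$. By Gaussian integration by parts, in the limit model $P\mapsto P^\perp$ is the orthogonal projection that removes constants and linear functions of $G_1,\dots,G_{j-1}$. This projection fixes $U_j$. Hence $\|U_j-P^\perp(\xi,G)\|\le\varepsilon$.

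With $P$ fixed, take a polynomial iteration of accuracy $\delta$ for the earlier indices, and polynomial approximations $b'$ of $b$ with accuracy $\delta$. Lemma A.5 gives

$$\|u_j-P^\perp(\xi,g')\|\le C\delta+\|f_j(B',G')-P^\perp(\xi,G')\|.$$

As $\delta\to0$, the covariances of $G'$ converge to those of $G$, so the right side has limit at most $\varepsilon$. This proves the claim for index $j$. It also proves that $u_j$ is tame.

For a local filter $L$ and $i,l\le j$, the induction hypothesis gives $\langle Lu_i,u_l\rangle\to\int L\,S_{U_iU_l}$. Comparing with a polynomial iteration of accuracy $\delta$ gives

$$\Big|\int L\,(S_{U_iU_l}-S_{U'_iU'_l})\Big|\le C\delta\sup_\Omega|L|.$$

The spectra therefore differ by $O(\delta)$ in $L^1$. By (12), so do the spectra of $G$ and $G'$. Since $\|g_l-g_l'\|\le C\delta$, letting $\delta\to0$ in Lemma A.5 proves empirical convergence and (13). ∎

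We write $G[k,U]$ for the limit of a centered filter $k$ applied to $u$. These fields and the limit $W$ of $w$ are jointly Gaussian and independent of $(X,\zeta)$.

**Theorem A.7 (State Evolution and the Virtual Model).** *Under the assumptions of Section II, for every fixed $t$, the fields $(x,r_t)$ of Algorithm 1 converge empirically to $(X,R_t)$ from (4). In particular, $|\hat x_t-x|^2\to\|D_t(R_t)-X\|^2$ in probability. Moreover, (5) holds.*

*Proof.* First use the deterministic coefficients and means from (4). With $e_t=v_t-x$,

$$r_t=\bar\beta_tx+(\bar\beta_t-\beta_t)e_t+\sigma(\phi_t-\bar\phi_t)w+\sigma\bar\phi_tw.$$

Apply Theorem A.6 with source fields $x,w,\bar\beta_tx,\bar\phi_tw$, taking the $e_t$ and $w$ as inputs to the centered filters. The limiting noise is

$$N_t=G[\bar\beta_t-\beta_t,V_t-X]+\sigma G[\phi_t-\bar\phi_t,W]+\sigma\bar\phi_tW.$$

To check the hypothesis, let $Z$ be any variable in the Gaussian space spanned by $W$ and the $G$ fields. Gaussian integration by parts gives

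$$\mathbb E[D_t(R_t)(0)Z]=\mathbb E[(J_tR_t)(0)Z].$$

Thus $V_{t+1}-X$ is centered and uncorrelated with that space, as is $V_1-X$. The input $W$ is independent of the $G$ fields. Theorem A.6 therefore applies at every step, and (12) gives the spectrum $s_t$.

Since $z_t=\sigma w-Ae_t$ and $S_{V_t-X,W}=0$, (13) gives (5).

The empirical coefficients and means converge in probability to the deterministic ones, because $\nabla D_t$ is bounded and continuous. By induction and Lipschitz continuity, using them changes each iterate by $o(1)$ in $|\cdot|$, in probability. ∎

**Corollary A.8 (Estimation From the Residual).** *For every slow filter $\psi$,*

$$\mathcal Z_t(h_\sigma)\to\sigma^2\int\Delta,\qquad \mathcal Z_t(\psi h_\Gamma)\to\int\psi\Delta\Gamma_t$$

*in probability. If $\int\Delta>0$, then $\sigma^2$ and every $\int\psi s_t$ have consistent estimators that use neither $\sigma$ nor the prior. If also $\operatorname{ess\,inf}\bar\beta_t>0$, so does $|\hat x_t-x|^2$.*

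*Proof.* The fraction in (5) equals $\alpha\Gamma_t+(1-\alpha)\sigma^2$. From (6),

$$\overline{h_\sigma\alpha}=\overline{h_\Gamma(1-\alpha)}=0,\qquad \overline{h_\sigma(1-\alpha)}=\overline{h_\Gamma\alpha}=\Delta.$$

This proves the two limits. Since $\beta_t$ is a uniformly Lipschitz function of $\alpha$, we have $\operatorname{Var}_\omega(\beta_t)\le C\Delta$. The two limits therefore determine $\int\psi s_t$ through (4).

Finally, $S_{D_t(R_t),N_t}=J_ts_t$, so expanding the square gives

$$\|D_t(R_t)-X\|^2=\|D_t(R_t)-R_t/\bar\beta_t\|^2+\int\Big(\frac{2\operatorname{Re}J_t}{\bar\beta_t}-\frac1{\bar\beta_t^2}\Big)s_t.$$

The first term is the limit of $|\hat x_t-r_t/\bar\beta_t|^2$, by Theorem A.7 and Lemma A.2(iii). The second is a finite combination of estimable integrals, with coefficients estimated in Algorithm 1. ∎

We now turn to optimality, for which we need three observations.

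**(a)** At almost every $\omega$, every complex $\phi(\lambda)$ with $\phi\sqrt{1+\lambda}$ bounded satisfies

$$\big|\overline{\phi\sqrt\lambda}\big|^2\le Q(\Gamma)\Big(\Gamma\operatorname{Var}_\omega(\phi\sqrt\lambda)+\sigma^2\overline{|\phi|^2}\Big). \tag{17}$$

Indeed, the expression in parentheses equals $\overline{|\phi|^2(\lambda\Gamma+\sigma^2)}-\Gamma|\overline{\phi\sqrt\lambda}|^2$, and (17) follows from the Cauchy–Schwarz inequality. Equality holds for $\phi\propto\sqrt\lambda/(\lambda\Gamma+\sigma^2)$.

**(b)** Suppose $(N,Z)$ is centered, jointly Gaussian, and independent of $(X,\zeta)$. A square-integrable function of $(X,\zeta,N)$ that is uncorrelated with $N$ is uncorrelated with $Z$. To see this, split $Z$ into its projection on $N$ and an independent remainder.

**(c)** Let the $F_i$ be stationary functions of $R_q$ and independent randomness. Then $S[X-\sum_iz_iF_i]\ge m_q$ for almost every $\omega$ and all complex $z_i$. This holds because $X-\mathbb E[X\mid R_q]$ is uncorrelated with every such function. In particular, $m_q\le S_X/(1+qS_X)$, so $qm_q<1$ and (9) is well defined.

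**Theorem A.9 (Optimal Error of PnP Deconvolution).** *Under the assumptions of Section II, fix $T\ge1$ and $\varepsilon>0$.*

*(i) The output $\hat x$ of every $T$-round scheme satisfies $\mathbb P(|\hat x-x|^2<\mathcal E_T-\varepsilon)\to0$.*

*(ii) For some choice of $(\rho_t,D_t,L_t)$, the limiting error of Algorithm 1 is at most $\mathcal E_T+\varepsilon$.*

*Proof.* To prove (i), we first put the scheme into a normal form. Define two types of fields recursively.

- A *channel* of round $t\ge1$ is a field $r=\phi y+\sum_lK_lu_l$. Here $\phi$ is a data filter, the $K_l$ are centered, and the $u_l$ are innovations of earlier rounds.
- An *innovation* of round $t\ge0$ is a local Lipschitz function of $\zeta$ and channels of rounds at most $t$. Its limit must be centered and uncorrelated with the noises $N$ of those channels, defined in (18).

By (b), Theorem A.6 applies inductively to any finite collection of these fields. A channel has limit $R=cX+N$, where $c=\overline{\phi\sqrt\lambda}$ and

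$$N=G[\phi\sqrt\lambda-c,X]+\sum_lG[k_l,U_l]+\sigma G[\phi-\bar\phi,W]+\sigma\bar\phi W. \tag{18}$$

It suffices to prove (i) along subsequences on which the zero-frequency gains of the scheme's filters converge. We claim that every image available after round $t$ can then be approximated arbitrarily well in $\|\cdot\|$ by a local Lipschitz function of $\zeta$ and channels of rounds at most $t$.

Local Lipschitz steps preserve the claim. For a linear step, replace each input by an approximation $f$ of this form. Regressing its limit on the channel noises in its window gives

$$f=\text{constant}+u+\sum_iL_ir_i,$$

with local filters $L_i$. By (b), $u$ is an innovation. After substituting the definitions of the $r_i$, the output of the step becomes a convergent constant plus $\phi'y+\sum_lH'_lu_l$. The term $\phi'y$ and the centered parts of the $H'_l$ form a new channel. The slow parts can be replaced by local filters, by Lemma A.2(iii). This proves the claim.

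Next, we show by induction that the innovations of rounds before $t$ satisfy

$$S\Big[X+\sum_lz_lU_l\Big]\ge\Gamma_t^\star\quad\text{for almost every }\omega\text{ and all complex }z_l. \tag{19}$$

For $t=1$, the innovations are independent of $X$, so (19) holds.

Assume (19), and collect the channels of rounds at most $t$ into a vector $R=cX+N$. At a fixed $\omega$, take a complex linear combination of them, with combined symbols $\phi,k_l$ and signal coefficient $c_0=\overline{\phi\sqrt\lambda}$. The field $W$ is uncorrelated with $X$ and the $U_l$. Hence (12) and (18) show that the noise spectrum of this combination is

$$\int\Big\{S\Big[(\phi\sqrt\lambda-c_0)X+\sum_lk_lU_l\Big]+\sigma^2|\phi|^2\Big\}\,d\nu_\omega\ \ge\ \Gamma_t^\star\operatorname{Var}_\omega(\phi\sqrt\lambda)+\sigma^2\overline{|\phi|^2}.$$

By (17), $q_tS_N\succeq cc^*$, where $c^*$ is the conjugate transpose. In particular, $c=0$ wherever $q_t=0$.

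Write $q=q_t$, and interpret $cq^{-1/2}$ as zero where $q=0$. Without changing the joint law of $(X,R,\zeta)$, we can realize

$$R=cX+cq^{-1/2}W'+N',$$

where $N'$ is an independent Gaussian field with spectrum $S_N-cc^*/q$. The sum of the first two terms belongs to the closed linear span of $R_q$. Thus all the channels together are a function of $R_q$ and independent randomness. By (c), any estimate made from them has error at least $\mathcal E_t$.

By (b), the innovations of rounds at most $t$ are uncorrelated with $W'$. At a fixed $\omega$, let $V$ be a complex combination of them, and let $\Gamma=S[X-V]$. If $q>0$, the combination

$$\frac{V+q\Gamma\,(X+q^{-1/2}W')}{1+q\Gamma}$$

has error spectrum $\Gamma/(1+q\Gamma)$. By (c), this is at least $m_q$, so $\Gamma\ge m_q/(1-qm_q)$. If $q=0$, the same conclusion follows directly from (c). This proves (19) for $t+1$. Empirical convergence and the normal form now give (i).

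To prove (ii), we show inductively that $\Gamma_t$ can be made arbitrarily close to $\Gamma_t^\star$ in $L^1$. They are equal for $t=1$.

The field $R_t$ from (4) has the same closed linear span as a copy of $R_q$ with $q=\bar\beta_t^2/s_t$. Here we set $q=0$ where $\nu_\omega=\delta_0$. Choose a sequence of positive even trigonometric polynomials $\rho_t$ converging almost everywhere to $\sqrt{\Gamma_t^\star}/\sigma$. If $\Gamma_t=\Gamma_t^\star$, the equality case of (17) gives $q\to q_t$ almost everywhere. Where $\Gamma_t^\star=0$, this uses $\bar\lambda<\infty$.

For each fixed $\rho_t$, the function $q$ depends continuously in measure on $\Gamma_t$. We can therefore make $q$ arbitrarily close to $q_t$ in measure. By (8), some local filter $L$ then makes $LR_t$ arbitrarily close to $R_{q_t}$ in $L^2$.

For a fixed local $C^1$ Lipschitz map $f$, take $D_t=f\circ L$. Then $D_t(R_t)$ approaches $f(R_{q_t})$, and $J_tR_t$ approaches $J_fR_{q_t}$, where $J_f$ is the mean Jacobian of $f$ at $R_{q_t}$. It is thus enough to work with the ideal channel.

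Write that channel as $R_{q_t}=cX+N$, with noise spectrum $s$, and abbreviate $q=q_t$ and $m=m_{q_t}$. Choose local $C^1$ Lipschitz maps $f_k$ such that $f_k(R_q)\to D^\star=\mathbb E[X\mid R_q]$ in $L^2$. Their errors converge to $\mathcal E_t$.

Since $D^\star-X$ is uncorrelated with $R_q$ and $D^\star$, we have $S_{D^\star N}=cm$. Along a subsequence, all the cross-spectra converge almost everywhere, and

$$J_{f_k}=S_{f_k(R_q),N}/s\longrightarrow J:=cm/s\quad\text{on }\{q>0\}.$$

On $\{q=0\}$, the channel has zero spectrum, and we set $J=0$. In both cases $Jc=qm$, and

$$S\Big[\frac{D^\star-JR_q}{1-qm}-X\Big]=\frac{S[D^\star-X-JN]}{(1-qm)^2}=\frac m{1-qm}=\Gamma_{t+1}^\star.$$

Let $U_k=f_k(R_q)-J_{f_k}R_q-\mathbb Ef_k(R_q)$. The last identity shows that $\min_zS[X-zU_k]$ has upper limit at most $\Gamma_{t+1}^\star$ almost everywhere. It is at least $\Gamma_{t+1}^\star$ by the argument for (19), and it is at most $S_X$. It therefore converges to $\Gamma_{t+1}^\star$ in $L^1$.

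This minimum is the error spectrum of the projection of $X$ onto the closed span of the shifts of $U_k$. Approximating that projection by a local filter $L_t$ completes the induction. ∎

**Corollary A.10 (Bayes Risk for Log-Concave Markov Fields).** *Let $x$ have density proportional to $e^{-\mathcal U(x)}$. Suppose $\mathcal U$ is the sum over sites of one even $C^2$ potential with bounded Hessian, evaluated on a fixed window in $\mathbb Z^d$. Assume $\kappa I\preceq\nabla^2\mathcal U\preceq\kappa'I$ uniformly in $n$, with $\kappa>0$. Then $x$ is a source field, and*

$$\lim_{n\to\infty}\mathbb E\big|x-\mathbb E[x\mid y]\big|^2=\lim_{T\to\infty}\mathcal E_T.$$

*Proof.* Let $\Lambda=A^2/\sigma^2$. Given $y$, let $Z_s$ be the stationary Langevin diffusion for the posterior,

$$dZ_s=-\big(\nabla\mathcal U(Z_s)+\Lambda Z_s-\sigma^{-2}Ay\big)\,ds+\sqrt2\,dB_s.$$

Consider the scheme, started at zero, that alternates a gradient step of size $h\le1/\kappa'$ on $\mathcal U$ with the exact time-$h$ transition of the remaining linear diffusion. That transition uses the filter $e^{-h\Lambda}$, the data filter $(1-e^{-h\lambda/\sigma^2})/\sqrt\lambda$, and filtered white noise. Any fixed number of steps is therefore a scheme of Section III-C.

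Couple the scheme and the diffusion through their Brownian motion. Each step contracts their distance by $1-\kappa h$ and adds an error of norm at most

$$\kappa'h\sup_{s\le h}\|Z_s-Z_0\|+h\,\|(I-e^{-h\Lambda})\nabla\mathcal U(Z_0)\|.$$

Reversibility gives $\mathbb E|Z_s-Z_0|^2\le2s$. Marginally, $Z_0$ has the prior law, so $\nabla\mathcal U(Z_0)$ is centered with covariance $\mathbb E\nabla^2\mathcal U\preceq\kappa'I$. The added error is thus at most

$$\kappa'h\sqrt{2h}+h\sqrt{\kappa'}\,\|1-e^{-h\lambda/\sigma^2}\|_{L^2(\mu)}=o(h).$$

Hence a fixed number of rounds approximates a posterior sample to any prescribed accuracy in $\|\cdot\|$.

Taking $A=0$ and running the diffusion on $(-\infty,0]$ approximates $x$ by local Lipschitz functions of Brownian increments. Two such approximations have the same distance on $\mathcal L$ as on large tori. They therefore converge on $\mathcal L$, and $x$ is a source field. It is centered because the potential is even.

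The average of $k$ conditionally independent posterior samples has risk $1+1/k$ times the Bayes risk. Running $k$ copies of the scheme and applying Theorem A.9(i) shows that the lower limit of the Bayes risk is at least $\inf_T\mathcal E_T$.

Theorem A.9(ii) gives the matching upper limit. Its convergence also holds in expectation, since $|\hat x_T-x|^2\le C(1+|x|^2+|w|^2)$ is uniformly integrable. Finally, $\mathcal E_T$ is nonincreasing, because it is the optimal error over an increasing class of schemes. ∎
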